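\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\allowdisplaybreaks
\begin{document}

\title{\Large\bf Exact Conditions for Data-Driven Event-Triggered Stabilization\\ of Discrete-Time LTI Systems by Causal Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies an unknown linear plant whose state is sampled with period $h$ and transmitted by the dynamic event-triggering scheme (ETS) of Wang et al., who gave sufficient linear matrix inequalities (LMIs) for designing a static gain from noisy data. We assume full-rank data and thresholds $\sigma_1,\sigma_2<1$, and first allow any causal controller that updates its input at the sampling instants. For every triggering matrix and every admissible leakage rate, one such controller stabilizes all plants consistent with the data if and only if each of them is stabilizable at period $h$. Next, with early transmissions permitted, we give a necessary and sufficient condition for the $\ell_2$-gain to stay bounded as the leakage rate tends to zero. It is a dynamic programming inequality, and it reduces to an eigenvalue test when $\sigma_2$ is small. For static gains, we derive an LMI that is feasible whenever the earlier ones are. For single-input plants with $\sigma_2=0$ and vanishing data uncertainty, this LMI covers every $\sigma_1$ at which any causal controller and triggering matrix have such a uniform gain. Two examples show that the improvements are strict.
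\end{abstract}

\section{Introduction}
An event-triggered sensor saves communication by sending the state only when the last packet has become too inaccurate \cite{Tabuada}. The test can be performed periodically \cite{HDT}. It can also be relaxed by a dynamic variable that stores unused tolerance and leaks at a rate $\lambda$ \cite{Girard}.

When the plant is unknown, a noisy experiment confines it to a matrix ellipsoid \cite{Waarde,Bisoffi}, and a design must work on this whole set. Aperiodic sampling was treated from this viewpoint in \cite{Wildhagen}. Wang, Berberich, Sun, Wang, Allg\"ower, and Chen \cite{Wang} considered a dynamic ETS with sampling period $h$ and thresholds $\sigma_1,\sigma_2$. Their main result \cite[Theorem 2]{Wang} uses a looped-functional to obtain LMIs for a static gain and a triggering matrix.

Later work covers continuous-time plants \cite{DPT}, polytopic noise with extended looped-functionals \cite{Wang2}, and measurement noise with sparse gains \cite{Yang}. These conditions are also sufficient only, so their infeasibility says nothing about whether the task can be accomplished. The converse theorem in \cite{Antunes} concerns a different question, namely transmission rates for a known model. To our knowledge, no necessary and sufficient condition is available for the ETS of \cite{Wang}, even when the model is known.

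We obtain such conditions without prescribing the form of the controller or of the Lyapunov function. Two questions have to be separated. The first is whether the loop can be stabilized for a given $\lambda$. The second is whether it can be stabilized with a robustness margin independent of $\lambda$, a stronger property that the LMIs of \cite{Wang} turn out to imply. For full-rank data, any $h$, and $\sigma_1,\sigma_2\in[0,1)$, the contributions are the following.
\begin{enumerate}
\item[\textbf{c1)}] An exact answer to the first question for causal controllers: every consistent plant must be stabilizable at period $h$, and nothing else is needed.
\item[\textbf{c2)}] An exact answer to the second question for causal controllers and any given triggering matrix, with disturbances and early transmissions allowed. It has a closed form when $\sigma_2$ is small or the sampled plant is fully actuated.
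\item[\textbf{c3)}] A co-design LMI for static gains that strictly extends \cite[Theorem 2]{Wang}. For single-input plants with $\sigma_2=0$, it attains the limit in c2), optimized over the triggering matrix, as the data uncertainty vanishes.
\end{enumerate}

Several ingredients are borrowed. Prediction between packets is standard in model-based triggering \cite{HD}. Switching through finitely many candidate controllers goes back to \cite{FuBarmish}, and finite $\ell_2$-gains for finite model sets appear in \cite{Rantzer}. We also use Willems' extremal storage functions \cite{Willems}, the inf-convolution of control Lyapunov functions \cite{CLSS}, and multipliers for repeated uncertainty blocks \cite{BSA}.

Section~\ref{sec:pre} describes the data. Section~\ref{sec:causal} proves c1) and c2), first for a known model and then from data. Section~\ref{sec:static} treats static gains, Section~\ref{sec:ex} contains examples, and Section~\ref{sec:end} concludes.

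\emph{Notation.} We write $\|x\|_P^2=x^\top Px$, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $\dagger$, $\otimes$, and $\ast$ denote the pseudoinverse, the Kronecker product, and a block determined by symmetry. A function $f$ is \emph{homogeneous} if $f(tx)=t^2f(x)$ for $t\ge0$. The Mahler measure $\mathcal M(A)$ is the product of $\max\{1,|z|\}$ over the eigenvalues $z$ of $A$. The constant $C$ may change from line to line.

\section{Preliminaries}\label{sec:pre}
The plant is
\begin{equation}\label{plant}
x(t+1)=Ax(t)+Bu(t),\quad x(t)\in\mathbb R^n,\ u(t)\in\mathbb R^m,
\end{equation}
with $F=[A~B]$ unknown. An offline experiment of length $T$ gives matrices $X$, $U$, $X_+$ of states, inputs, and successor states. They satisfy $X_+=AX+BU+B_wW$, where $B_w$ is known and has full column rank, and the noise $W$ is unknown.

\begin{Assumption}[\emph{Noise bound}]\label{as1}
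For known matrices $Q_d\prec0$, $S_d$, and $R_d$,
\[
[W~I]\begin{bmatrix}Q_d&S_d\\ \ast&R_d\end{bmatrix}[W~I]^\top\succeq0 .
\]
\end{Assumption}

\begin{Assumption}[\emph{Rank}]\label{as2}
The matrix $[X^\top~U^\top]^\top$ has full row rank.
\end{Assumption}

Let $\Sigma_{AB}$ be the set of all $F$ that explain the data with a noise matrix satisfying Assumption~\ref{as1}. We call these plants \emph{consistent}. Define
\[
\Theta=\begin{bmatrix}-X&0\\-U&0\\X_+&B_w\end{bmatrix}
\begin{bmatrix}Q_d&S_d\\ \ast&R_d\end{bmatrix}
\begin{bmatrix}-X&0\\-U&0\\X_+&B_w\end{bmatrix}^{\top},
\]
with diagonal blocks $\Theta_{11},\Theta_{22}$ of sizes $n+m$ and $n$. The LMIs of \cite[Theorem 2]{Wang} force $\Theta_{11}\prec0$, so they too require Assumption~\ref{as2}.

\begin{Lemma}[\emph{Data-based representation} \cite{Waarde,Bisoffi,Wang}]\label{lem:data}
Under Assumptions~\ref{as1} and \ref{as2}, put $Q=-\Theta_{11}$, $F_c=\Theta_{12}^\top Q^{-1}$, and $R=\Theta_{22}+F_cQF_c^\top$. Then $Q\succ0$, $R\succeq0$, and
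\[
\Sigma_{AB}=\{F_c+R^{1/2}\Delta Q^{-1/2}\mid \|\Delta\|\le1\}.
\]
\end{Lemma}

In particular, $\Sigma_{AB}$ is compact and lies within distance $\nu:=(\|R\|\,\|Q^{-1}\|)^{1/2}$ of $F_c$.

\section{Event-Triggered Control by Causal Controllers}\label{sec:causal}
We state the ETS in Section~\ref{ss:ets} and prepare the tools in Section~\ref{ss:game}. Sections~\ref{ss:model} and \ref{ss:data} contain the model-based and the data-driven theorems.

\subsection{Discrete-time dynamic ETS}\label{ss:ets}
Throughout, fix an integer $h\ge1$, thresholds $\sigma_1,\sigma_2\in[0,1)$, and $\theta>1$. The triggering matrix is $\Omega\succ0$. As in \cite{Wang}, the leakage rate satisfies $0<\lambda\le1-1/\theta$.

The input has a constant value $u_j$ for $jh\le t<(j+1)h$. With $x_j=x(jh)$ and a disturbance $d_j\in\mathbb R^n$,
\begin{equation}\label{lift}
x_{j+1}=A_hx_j+B_hu_j+d_j,
\end{equation}
where $A_h=A^h$ and $B_h=\sum_{i<h}A^iB$. Put
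\[
\rho(x,z)=\sigma_1\|x\|_\Omega^2+\sigma_2\|z\|_\Omega^2-\|x-z\|_\Omega^2 .
\]
At sample $j$ the sensor either \emph{transmits}, so that $\hat x_j=x_j$, or \emph{holds}, so that $\hat x_j=\hat x_{j-1}$. It transmits at $j=0$. The dynamic variable obeys
\begin{equation}\label{eta}
\eta_{j+1}=(1-\lambda)\eta_j+\rho(x_j,\hat x_j),\qquad \eta_0\ge0 .
\end{equation}
A run is \emph{admissible} if the sensor holds only when
\begin{equation}\label{trig}
\eta_j+\theta\rho(x_j,\hat x_{j-1})\ge0 .
\end{equation}
The ETS of \cite{Wang} holds whenever \eqref{trig} permits. The other admissible runs contain early transmissions, as occur in self-triggered implementations. Any finite admissible run can be continued by transmitting.

A \emph{causal controller} computes $u_j$ as a function of $j$ and of the times and contents of the packets received up to sample $j$. It does not observe $\eta$ or $d$. It sits at the actuator and may change the input between packets.

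\begin{Definition}[\emph{Gain}]
A controller has \emph{gain at most} $\gamma$ on a plant if, for all $x_0,\eta_0,d$, all admissible runs, and all $k$,
\begin{equation}\label{gain}
\sum_{j\le k}(\|x_j\|^2+\|u_j\|^2)\le\gamma\Big(\|x_0\|^2+\eta_0+\sum_{j<k}\|d_j\|^2\Big).
\end{equation}
For a set $\Sigma$ of plants, $\gamma^*(\Sigma,\lambda)$ is the infimum of the $\gamma$ that a single causal controller achieves on all of $\Sigma$.
\end{Definition}

The coordinate change $x\mapsto\Omega^{1/2}x$ alters gains by at most a fixed factor. \emph{All lemmas and proofs in this section therefore take $\Omega=I$.} Set $\epsilon_0=\frac12\min\{1-\sigma_1,1-\sigma_2\}$, $c_0=1/\epsilon_0$, and
\[
\rho_\epsilon(x,z)=\rho(x,z)+\epsilon(\|x\|_\Omega^2+\|z\|_\Omega^2).
\]

\begin{Lemma}[\emph{Energy comparison}]\label{lem:energy}
For $0\le\epsilon\le\epsilon_0$,
\begin{align}
\rho_\epsilon(x,z)&\le2\|x\|\|z\|-\epsilon_0(\|x\|^2+\|z\|^2)\notag\\
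&\le c_0\min\{\|x\|^2,\|z\|^2\}.\label{rho}
\end{align}
On every admissible run, $\eta_j\ge0$ for all $j$, and
\begin{multline}\label{energy}
\epsilon_0\sum_{j\le k}(\|x_j\|^2+\|\hat x_j\|^2)\\
\le\eta_0+c_0\min\Big\{\sum_{j\le k}\|x_j\|^2,\sum_{j\le k}\|\hat x_j\|^2\Big\}.
\end{multline}
\end{Lemma}
\begin{proof}
Expanding $\rho$ and using Young's inequality gives \eqref{rho}. A transmission has $\rho\ge0$, and a hold gives $\eta_{j+1}\ge(1-\lambda-1/\theta)\eta_j$. Hence $\eta_j\ge0$. By \eqref{eta}, $\sum_{j\le k}\rho(x_j,\hat x_j)\ge-\eta_0$. Now sum \eqref{rho} with $\epsilon=\epsilon_0$.
\end{proof}

Equations \eqref{eta} and \eqref{rho} also give $\lambda\sum\eta_j\le\eta_0+c_0\sum\|x_j\|^2$. So if the gain is finite and $d=0$, then $\|x(t)\|^2$ and $\eta_j$ are bounded by $C(\|x_0\|^2+\eta_0)$ and tend to zero. This is the stability conclusion of \cite[Theorem 2]{Wang}.

\subsection{A recovery game}\label{ss:game}
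Let $\mathcal U$ be the invariant subspace of $A_h$ that belongs to the eigenvalues outside the closed unit disc. With the inverse taken on $\mathcal U$, define
\[
g(y)=\sum_{i\ge1}\|A_h^{-i}y\|_\Omega^2,\qquad y\in\mathcal U .
\]
A tiny disturbance can grow to $y$ during a long silence. Apart from leakage, this lowers $\eta$ by about $(1-\sigma_1)g(y)$. Once $y$ is transmitted, the controller brings the state back, and $\eta$ is replenished along the way. Our condition compares these two amounts.

For $0<\epsilon\le\epsilon_0$, let $V_0^\epsilon=0$ and
\begin{multline}\label{bell}
V_{k+1}^\epsilon(x,z)=\max_{\hat x\in\{x,z\}}\Big\{\rho_\epsilon(x,\hat x)\\
+\inf_uV_k^\epsilon(A_hx+B_hu,\hat x)\Big\}.
\end{multline}
Since $V_1^\epsilon\ge0$, these functions increase with $k$. Call their limit $V^\epsilon$.

\begin{Definition}[\emph{Recovery condition}]
A plant satisfies the \emph{recovery condition} if $(A_h,B_h)$ is stabilizable and, for some $\epsilon\in(0,\epsilon_0]$,
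\begin{equation}\label{RC}
V^\epsilon(y,y)<(1-\sigma_1)g(y)\quad\text{for all }y\in\mathcal U\setminus\{0\}.
\end{equation}
\end{Definition}

For a stabilizable pair, let $\|x_0\|_{H_k}^2$ be the minimum of $\sum_{j<k}\|x_j\|_\Omega^2$ over the inputs in \eqref{lift} with $d=0$. By linear-quadratic theory, $H_k$ increases to a solution of
\begin{equation}\label{ric}
H=\Omega+A_h^\top(H-H_B)A_h=\Omega+A_H^\top HA_H .
\end{equation}
Here $H_B=HB_h(B_h^\top HB_h)^\dagger B_h^\top H$, $K_H=-(B_h^\top HB_h)^\dagger B_h^\top HA_h$, and $A_H=A_h+B_hK_H$. Induction in \eqref{bell} gives
\begin{multline}\label{sand}
(\sigma_1+\sigma_2+2\epsilon)\|x\|_{H_k}^2\le V_k^\epsilon(x,x)\\
\le V_k^\epsilon(x,z)\le c_0\|x\|_H^2 .
\end{multline}
By these bounds, the infimum in \eqref{bell} can be restricted to a locally bounded set of $u\in(\ker B_h)^\perp$. It is therefore attained, and each $V_k^\epsilon$ is continuous and homogeneous.

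The next two lemmas supply the inputs for the beginning and for the remainder of a silence.

\begin{Lemma}[\emph{Recovery}]\label{lem:rec}
Let $(A_h,B_h)$ be stabilizable and $0<\epsilon\le\epsilon_0$. There are constants $C$ and $q<1$ and a continuous homogeneous function $J$, with $0\le J(x)\le V^\epsilon(x,x)$, for which the following holds. For each $\hat x$, some undisturbed trajectory $(\bar x_j,\bar u_j)$ of \eqref{lift} with $\bar x_0=\hat x$ satisfies $\|\bar x_j\|+\|\bar u_j\|\le Cq^j\|\hat x\|$ and
\begin{equation}\label{nom}
J(\bar x_\ell)+\sum_{j<\ell}\rho_{\epsilon/4}(\bar x_j,\hat x)\le J(\hat x),\qquad \ell\ge0 .
\end{equation}
\end{Lemma}
\begin{proof}
Write $V=V^\epsilon$, which is lower semicontinuous. For every $(x,z)$ there is a $u$ with
\begin{equation}\label{Vstep}
V(A_hx+B_hu,z)\le V(x,z)-\rho_\epsilon(x,z).
\end{equation}
Indeed, the minimizers $u_k$ in \eqref{bell} for $\hat x=z$ are bounded. For $i\le k$, they satisfy \eqref{Vstep} with $V_i^\epsilon$ on the left. Take a limit point of $u_k$ and then let $i\to\infty$.

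To gain continuity, define
\begin{multline*}
\tilde V(x,z)=\min_{x',z'}\big\{V(x',z')\\
+\beta\max(\|x-x'\|_H^2,\|z-z'\|_H^2)\big\}.
\end{multline*}
This function is continuous and homogeneous, and $0\le\tilde V\le V$. By \eqref{sand}, a minimizer $(x',z')$ lies within $C\|x\|/\sqrt\beta$ of $(x,z)$. Fix $\beta$ so large that $\rho_\epsilon(x',z')\ge\rho_{\epsilon/2}(x,z)$ always holds. Testing with $(x',x')$ shows that $J(x):=\tilde V(x,x)\le\tilde V(x,z)$.

Let $u'$ satisfy \eqref{Vstep} at $(x',z')$, and put $u=u'+K_H(x-x')$. Since $A_H$ does not increase $\|\cdot\|_H$,
\begin{equation}\label{Vt}
\tilde V(A_hx+B_hu,z)\le\tilde V(x,z)-\rho_{\epsilon/2}(x,z).
\end{equation}
Taking $z=x$ shows that $\epsilon\|x\|^2\le J(x)\le c_0\|x\|_H^2$.

For $j<N_1$, choose $\bar u_j$ by \eqref{Vt} with $z=\hat x$. This gives \eqref{nom} for $\ell\le N_1$, even with $\epsilon/2$ in place of $\epsilon/4$. By induction it also gives $\|\bar x_\ell\|\le C\|\hat x\|$ on this range.

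For $j\ge N_1$, use \eqref{Vt} with $z=\bar x_j$. Then $J(\bar x_{j+1})\le J(\bar x_j)-\epsilon\|\bar x_j\|^2$, so $J$ shrinks by a fixed factor at each step. By \eqref{rho}, $\rho_{\epsilon/2}(\bar x_j,\hat x)$ is at most $c_0\|\hat x\|^2$, and it is positive only if
\[
\tfrac{\epsilon_0}{2}\|\hat x\|\le\|\bar x_j\|\le\tfrac{2}{\epsilon_0}\|\hat x\|.
\]
Hence the positive terms with $j\ge N_1$ total at most $c\|\hat x\|^2$, where $c$ does not depend on $N_1$. Choosing $N_1\ge4c/\epsilon$ yields \eqref{nom} for all $\ell$. Finally, take $\bar u_j\in(\ker B_h)^\perp$, so that $\|\bar u_j\|\le C(\|\bar x_j\|+\|\bar x_{j+1}\|)$.
\end{proof}

\begin{Lemma}[\emph{Long silence}]\label{lem:idle}
Let $(A_h,B_h)$ be stabilizable. Let $J_*\ge0$ be continuous and homogeneous, with $J_*<(1-\sigma_1)g$ on $\mathcal U\setminus\{0\}$. There are $K_\infty$, $\epsilon_1>0$, and $C$ such that, for every $z$ and $\ell\ge0$, each trajectory of \eqref{lift} with $u_j\equiv K_\infty z$ satisfies
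\begin{multline}\label{idle}
J_*(x_\ell)+\sum_{j<\ell}\rho_{\epsilon_1}(x_j,z)\\
\le C\Big(\|x_0\|^2+\|z\|^2+\sum_{j<\ell}\|d_j\|^2\Big).
\end{multline}
\end{Lemma}
\begin{proof}
Choose $\alpha\in(0,1-\sigma_1)$ with $J_*<\alpha g$ on $\mathcal U\setminus\{0\}$. For $r>0$, define a quadratic form by
\[
\|y_0\|_{S_r}^2=\min\sum_{i\ge1}\big(\alpha\|y_i\|^2+r\|y_{i-1}-A_hy_i\|^2\big),
\]
where the minimum is over square-summable $(y_i)_{i\ge1}$. Shifting the sequence shows that $A_h^\top S_rA_h\preceq S_r+\alpha I$.

The form increases with $r$. If it stays bounded at $y_0$, a subsequence of the minimizers converges termwise to a square-summable backward orbit of $A_h$ ending at $y_0$. Such an orbit lies in $\mathcal U$, and Fatou's lemma shows that the limit of the form is at least $\alpha g(y_0)$. Thus each unit vector satisfies $\|y_0\|_{S_r}^2>J_*(y_0)$ for large $r$. By compactness, one matrix $S=S_r$ works for all unit vectors.

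Let $\Pi$ be the orthogonal projector onto $\ker(A_h-I)$. Choose $\Psi_0$ with $(A_h-I)^\top\Psi_0=\Pi-I$. Choose $\Psi_1=\Psi_1\Pi$ mapping $\ker(A_h-I)$ bijectively onto $\ker(A_h-I)^\top$. The Hautus test gives $\|B_h^\top\Psi_1z\|\ge c\|\Pi z\|$ with $c>0$. Put $K_\infty=-t^{-1}B_h^\top\Psi_1$ and
\[
\mathcal G(x,z)=\|x\|_S^2+2x^\top(\Psi_0+t^2\Psi_1)z+c'\|z\|^2 .
\]
Direct expansion gives
\begin{align*}
&\mathcal G(A_hx+B_hK_\infty z,z)-\mathcal G(x,z)+\rho(x,z)\\
&\le-(1-\sigma_1-\alpha)\|x\|^2+2x^\top\Pi z-2tc^2\|\Pi z\|^2\\
&\quad-(1-\sigma_2)\|z\|^2+O(1/t)(\|x\|^2+\|z\|^2).
\end{align*}
Fix $t$ so large that the right side is negative definite. Then fix $c'$ so large that $\mathcal G(x,z)\ge J_*(x)$. By Young's inequality, a disturbance costs half of the margin plus $C\|d_j\|^2$. Summation gives \eqref{idle}.
\end{proof}

\subsection{Model-based stability analysis}\label{ss:model}
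\begin{Theorem}[\emph{Model-based condition}]\label{th:model}
Let $F$ be known, $\sigma_1,\sigma_2\in[0,1)$, and $\Omega\succ0$.
\begin{enumerate}
\item If $(A_h,B_h)$ is stabilizable, then for each $\lambda$ some causal controller has finite gain.
\item If the recovery condition holds, then one causal controller satisfies \eqref{gain} with one $\gamma$ for all $\lambda$.
\item If $\liminf_{\lambda\to0}\gamma^*(\{F\},\lambda)<\infty$, then the recovery condition holds.
\end{enumerate}
The controllers in 1) and 2) satisfy $\|u_j\|\le C\|\hat x_j\|$.
\end{Theorem}
\begin{proof}
\emph{Parts 1) and 2).} Apply Lemma~\ref{lem:rec}, with $\epsilon=\epsilon_0$ in case 1) and with the $\epsilon$ of \eqref{RC} in case 2). Apply Lemma~\ref{lem:idle}, with $J_*=0$ in case 1) and $J_*=J$ in case 2). Put $\mu=\frac13\min\{\epsilon/4,\epsilon_1\}$.

At the $j$th sample after the latest packet $\hat x$, the controller applies $\bar u_j$ if $j<N$, and $K_\infty\hat x$ if $j\ge N$. The integer $N$ is chosen below. Constants $C$ are independent of $N$ and $\lambda$, while $C_N$ may depend on $N$.

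Index time so that $x_0=\hat x$ is transmitted and samples $1,\dots,\ell-1$ are holds. Put $D=\sum_{j<\ell}\|d_j\|^2$. We claim that
\begin{multline}\label{int}
J(x_\ell)+\eta_\ell+\mu\sum_{j<\ell}(\|x_j\|^2+\|\hat x\|^2)\\
\le J(x_0)+\eta_0+C_ND .
\end{multline}
Summing \eqref{int} over successive packets then proves \eqref{gain}.

For $j\le\min\{\ell,N\}$ we have $\|x_j-\bar x_j\|^2\le C_ND$. By uniform continuity on a ball, a continuous homogeneous function $f$ satisfies $f(a+b)\le f(a)+\delta\|a\|^2+C_\delta\|b\|^2$ for each $\delta>0$. Apply this to $J$ and $\rho_{2\mu}$. For small $\delta$, the $\delta$-terms are absorbed by the margin $\mu\ell\|\hat x\|^2$ in \eqref{nom}. Hence, for $1\le\ell\le N$,
\begin{equation}\label{short}
J(x_\ell)+\sum_{j<\ell}\rho_{2\mu}(x_j,\hat x)\le J(\hat x)+C_ND .
\end{equation}
This implies \eqref{int}, because
\begin{equation}\label{etasum}
\eta_\ell-\eta_0=\sum_{j<\ell}\rho(x_j,\hat x)-\lambda\sum_{j<\ell}\eta_j .
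\end{equation}

Now let $\ell>N$. Add \eqref{short} at time $N$ to \eqref{idle} started at $x_N$. Since $\|x_N\|^2\le C\|\hat x\|^2+C_ND$,
\begin{equation}\label{long}
J_*(x_\ell)+\sum_{j<\ell}\rho_{2\mu}(x_j,\hat x)\le J(\hat x)+C\|\hat x\|^2+C_ND .
\end{equation}
In case 2), this gives \eqref{int} for all $\lambda$ once $\mu N\ge C$.

In case 1) we must still bound $J(x_\ell)$. Sample $\ell-1$ is a hold, so \eqref{trig} and \eqref{rho} give $\|x_{\ell-1}\|^2\le C(\eta_{\ell-1}+\|\hat x\|^2)$. For each $j<N$,
\begin{align*}
\eta_{\ell-1}&\le\eta_j+c_0\sum_{i<N}\|x_i\|^2+\sum_{N\le i<\ell-1}\rho(x_i,\hat x)\\
&\le\eta_j+C\|\hat x\|^2+C_ND,
\end{align*}
by the decay of $\bar x_i$ and by \eqref{idle}. Averaging over $j<N$ and using \eqref{lift} once gives
\[
J(x_\ell)\le\frac CN\sum_{j<N}\eta_j+C\|\hat x\|^2+C_ND .
\]
Together with \eqref{etasum} and \eqref{long}, this proves \eqref{int} once $N\ge C/\min\{\mu,\lambda\}$.

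\emph{Part 3).} Take a sequence $\lambda\to0$ and, for each of its terms, a controller with gain at most a fixed $\gamma$. Every initial state can be steered to zero asymptotically, so $(A_h,B_h)$ is stabilizable. As the controllers may have arbitrary memory, we first lead each of them to an almost extremal history.

Consider admissible runs of finite length $k$ from $x_0=0$, $\eta_0=1$. Put
\[
E=\sum_{j<k}(\|x_j\|^2+\|\hat x_j\|^2),\qquad D=\sum_{j<k}\|d_j\|^2 .
\]
By \eqref{gain} and Lemma~\ref{lem:energy}, $E\le\gamma_1(1+D)$ and $\eta_k\le1+c_0E$, where $\gamma_1$ is independent of $\lambda$. Let $a=2(\gamma_1+1)$ and $b=\gamma_1(1+ac_0)+1$, and give the run the score $E+a\eta_k-bD$.

The score is at most $a+b-1-D$, and the empty run scores $a$. Choose a run whose score is within $\lambda$ of the supremum. Its score is at least $a-1$. Hence $D\le b$ and $a\eta_k\ge a-1-\gamma_1=a/2$, so
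\[
\tfrac12\le\eta_k\le\bar\eta:=1+c_0\gamma_1(1+b).
\]

Reset the clock at the end of this run, and let $E$ and $D$ now refer to a continuation. Every admissible continuation of length $k$ satisfies
\[
E+a(\eta_k-\eta_0)-bD\le\lambda,\qquad \sum_{j<k}\eta_j\le k(\bar\eta+c_0E).
\]
Put $\epsilon=\min\{\epsilon_0,1/(2a)\}$. For fixed $k$ and small $\lambda$, \eqref{eta} then gives
\begin{equation}\label{cont}
\sum_{j<k}\rho_\epsilon(x_j,\hat x_j)\le(b/a)D+O(\lambda).
\end{equation}

We next show that, for small $\lambda$, every continuation of bounded length that starts with a transmission and has $D=o(1)$ is admissible, and has $\|x_j\|^2=O(D+\lambda)$. Suppose this holds before sample $j$. Then $\eta_j\ge1/4$. Transmitting at $j$ is admissible and contributes at least $2\epsilon\|x_j\|^2$ to \eqref{cont}, which gives the bound on $x_j$. Therefore $\rho(x_j,\hat x_{j-1})=o(1)$ if $j\ge1$, and holding is admissible as well.

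Fix $y\in\mathcal U$ and integers $N,k\ge1$, and put $t=\lambda^{1/4}$. Transmit at sample $0$ and hold at samples $1,\dots,N$. Without disturbance, the states up to $x_{N+1}$ are $O(\sqrt\lambda)=o(t)$. Now apply the single disturbance $d_0=tA_h^{-N}y$. The controller receives the same packets up to sample $N$, so it produces the same inputs. Hence
\[
x_j=tA_h^{j-1-N}y+o(t),\qquad1\le j\le N+1 .
\]
The terms with $j\le N$ in \eqref{cont} total at least $-t^2(1-\sigma_1)g(y)+o(t^2)$.

Transmit at sample $N+1$, and take the maximizing decisions of \eqref{bell} at the next $k-1$ samples. Whatever the inputs, these $k$ samples contribute at least $V_k^\epsilon(x_{N+1},x_{N+1})$. Divide \eqref{cont} by $t^2$ and let $\lambda\to0$. Continuity and homogeneity give
\[
V_k^\epsilon(y,y)\le(1-\sigma_1)g(y)+(b/a)\|A_h^{-N}y\|^2 .
\]
Let $N,k\to\infty$. Since $V^{\epsilon/2}(y,y)\le V^\epsilon(y,y)-\epsilon\|y\|^2$, condition \eqref{RC} holds with $\epsilon/2$.
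\end{proof}

The game can often be replaced by the Riccati equation \eqref{ric}. For a stabilizable pair, define the generalized eigenvalue
\[
\kappa=\max_{y\in\mathcal U\setminus\{0\}}\|y\|_H^2/g(y),
\]
with $\kappa=0$ if $\mathcal U=\{0\}$. Let $\omega$ be the largest eigenvalue of $\Omega^{-1}H$.

\begin{Corollary}[\emph{Closed form}]\label{cor}
Let $(A_h,B_h)$ be stabilizable.
\begin{enumerate}
\item The recovery condition implies
\begin{equation}\label{pick}
(\sigma_1+\sigma_2)\kappa<1-\sigma_1 ,
\end{equation}
and it is implied by $\big(\sigma_1+\frac{\sigma_2}{1-\sigma_2}\big)\kappa<1-\sigma_1$.
\item If $\sigma_2<1/(4\omega^3)$, or if $\operatorname{rank}B_h=n$, then it is equivalent to \eqref{pick}.
\item For any $\Omega$, it implies
\begin{equation}\label{mahler}
\Big(\frac{\sigma_1+\sigma_2}{1+\sigma_2}\Big)^{m}\mathcal M(A)^{2h}<1 .
\end{equation}
\end{enumerate}
\end{Corollary}
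\begin{proof}
1) The first claim follows from \eqref{sand}. Maximizing over $z$ gives $\rho_\epsilon(x,z)\le s_\epsilon\|x\|^2$, where $s_\epsilon\to\sigma_1+\sigma_2/(1-\sigma_2)$ as $\epsilon\to0$. Hence $V^\epsilon(y,y)\le s_\epsilon\|y\|_H^2$, which proves the second claim.

2) By \eqref{ric}, $\|A_H^iz\|_H\le(1-\frac1{2\omega})\|z\|_H$ for $i\ge1$. Thus $\|z-A_H^iz\|^2\ge\|z\|^2/(4\omega^3)$. If $\operatorname{rank}B_h=n$, then $A_H=0$ and the left side equals $\|z\|^2$. In both cases, $\rho_\epsilon(A_H^iz,z)\le(\sigma_1+\epsilon)\|A_H^iz\|^2$ for small $\epsilon$. So against the input $u=K_Hx$, a hold never earns more than a transmission. This gives $V^\epsilon(y,y)\le(\sigma_1+\sigma_2+2\epsilon)\|y\|_H^2$.

3) Put $s=(\sigma_1+\sigma_2)/(1+\sigma_2)<1$. The claim is trivial if $\mathcal U=\{0\}$. Otherwise, consider the forms $\zeta(y)=g(y)+\|y\|_H^2$ and $\zeta'(y)=\zeta(y)-\|y\|_{H_B}^2$ on $\mathcal U$. From \eqref{ric} and $g(A_hy)=g(y)+\|y\|^2$, we get $\zeta'(A_hy)=\zeta(y)$. By \eqref{pick}, $\|y\|_{H_B}^2\le\|y\|_H^2<(1-s)\zeta(y)$ for $y\ne0$. So the eigenvalues of $\zeta'$ relative to $\zeta$ lie in $(s,1]$, and at most $m$ of them differ from $1$. Taking determinants gives $\mathcal M(A)^{-2h}>s^m$.
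\end{proof}

\subsection{Data-based stability analysis and controller design}\label{ss:data}
We can now state the main result. It holds at every noise level.

\begin{Theorem}[\emph{Data-driven condition}]\label{th:data}
Let Assumptions~\ref{as1} and \ref{as2} hold, and fix $h\ge1$, $\sigma_1,\sigma_2\in[0,1)$, $\theta>1$, and $\Omega\succ0$.

A) For each $\lambda\in(0,1-1/\theta]$, the following are equivalent.
\begin{enumerate}
\item[i)] Under the ETS of \cite{Wang} and with $d=0$, some causal controller achieves $x(t)\to0$ for all consistent plants and all initial conditions.
\item[ii)] $\gamma^*(\Sigma_{AB},\lambda)<\infty$.
\item[iii)] $(A_h,B_h)$ is stabilizable for every $[A~B]\in\Sigma_{AB}$.
\end{enumerate}

B) The following are equivalent.
\begin{enumerate}
\item[i)] $\liminf_{\lambda\to0}\gamma^*(\Sigma_{AB},\lambda)<\infty$.
\item[ii)] One causal controller satisfies \eqref{gain} with one $\gamma$, for all consistent plants and all $\lambda\in(0,1-1/\theta]$.
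\item[iii)] Every $[A~B]\in\Sigma_{AB}$ satisfies the recovery condition.
\end{enumerate}
If $\sigma_2=0$, then B.iii) says that every consistent plant is stabilizable at period $h$ and has $\sigma_1<1/(1+\kappa)$.
\end{Theorem}
\begin{proof}
In both parts, ii) implies i). Condition A.i) excludes uncontrollable modes of $(A_h,B_h)$ on or outside the unit circle, which is A.iii). Condition B.i) implies B.iii) by Theorem~\ref{th:model}. It remains to derive ii) from iii). In part B, all constants below are independent of $\lambda$.

\emph{A finite family of controllers.} Let a controller from Theorem~\ref{th:model} have gain at most $\gamma$ on $F$. Suppose the matrix $[A_h~B_h]$ of another plant differs from that of $F$ by at most $1/(2\sqrt\gamma)$. Treating the mismatch as part of $d$ in \eqref{gain} shows that the gain on that plant is at most $4\gamma$. By compactness, there are controllers $\mathcal K_0,\dots,\mathcal K_{r-1}$ and a common bound such that, on each consistent plant, at least one of them has gain below this bound. We call such a controller \emph{suitable} for the plant.

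\emph{The switching rule.} The energy $E_j=\sum_{l\le j}\|\hat x_l\|^2$ is known at the controller. For a constant $\Lambda>1$, set $j_0=0$ and
\[
j_{i+1}=\min\{j>j_i\mid E_j>\Lambda E_{j_i}\}.
\]
During the phase $j_i\le j<j_{i+1}$, run $\mathcal K_{i\bmod r}$, restarted as if $\hat x_{j_i}$ had just been transmitted.

Fix a consistent plant and an admissible run up to sample $k$, and let $\mathcal I=\|x_0\|^2+\eta_0+\sum_{j<k}\|d_j\|^2$. All candidates satisfy $\|u_j\|\le C\|\hat x_j\|$. Hence \eqref{lift} and \eqref{energy} give
\begin{equation}\label{onestep}
E_j\le c_1(E_{j-1}+\mathcal I),
\end{equation}
with $c_1\ge1$ independent of $\Lambda$.

\emph{Suitable phases.} Suppose phase $i$ uses a suitable controller. Compare it with a run of that controller whose initial state is $\hat x_{j_i}$, whose first disturbance is $d_{j_i}+A_h(x_{j_i}-\hat x_{j_i})$, and whose dynamic variable starts at $\theta\eta_{j_i+1}$. Keep all later disturbances and sensor decisions.

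From the next sample on, the two runs have the same states. Since $(1-\lambda)\theta\ge1$, the dynamic variable of the new run is at least that of the original one, so the new run is admissible. By Lemma~\ref{lem:energy}, the right side of \eqref{gain} for the new run is at most $C(E_{j_i}+\mathcal I)$. Using \eqref{energy} again, we obtain
\[
E_j\le c_2(E_{j_i}+\mathcal I)\qquad\text{for }j\le\min\{j_{i+1},k\},
\]
with $c_2\ge1$ independent of $\Lambda$. Take $\Lambda=2c_2$. Then a suitable phase can end by sample $k$ only if $E_{j_i}<\mathcal I$.

\emph{The gain bound.} Within phase $i$ we have $E_j\le\Lambda E_{j_i}$. If all phases start with $E_{j_i}<\mathcal I$, then $E_k\le\Lambda\mathcal I$. Otherwise, consider the first phase with $E_{j_i}\ge\mathcal I$. By \eqref{onestep} and $E_0\le\mathcal I$, it has $E_{j_i}\le c_1(\Lambda+1)\mathcal I$. Each later switch multiplies the starting energy by at most $c_1(\Lambda+1)$. There are at most $r-1$ later switches, because the next suitable phase does not end. Therefore
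\[
E_k\le\Lambda\big(c_1(\Lambda+1)\big)^r\mathcal I .
\]
Now \eqref{energy} and $\|u_j\|\le C\|\hat x_j\|$ give \eqref{gain}.
\end{proof}

\begin{Remark}[\emph{Discussion}]
Part A reaches the stability conclusion of \cite[Theorem 2]{Wang} under a condition that cannot be weakened. It needs no common Lyapunov function and no smallness of the thresholds beyond $\sigma_1,\sigma_2<1$. Part B shows where the thresholds do matter. If one consistent plant violates the recovery condition, the gain diverges as $\lambda\to0$, even when the controller is redesigned for each $\lambda$.
\end{Remark}

\begin{Remark}[\emph{Scope}]
The controller in Theorem~\ref{th:data} is nonlinear and has memory, and its gain bound can be large. The conditions are not LMIs. The necessity proof in part B uses early transmissions, so it makes no claim about a sensor that never transmits early.
\end{Remark}

\section{Event-Triggered Control by Static Gains}\label{sec:static}
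We now return to the controllers $u_j=K\hat x_j$ of \cite{Wang} and co-design $K$ and $\Omega$. Over one sampling period, consider the recursion
\begin{equation}\label{chi}
\chi_{i+1}=F_cv_i+R^{1/2}w_i,\quad v_i=\begin{bmatrix}\chi_i\\u\end{bmatrix},\quad0\le i<h .
\end{equation}
Let $v$ and $w$ stack the $v_i$ and the $w_i$. Define the data-dependent matrices $\mathcal A,\mathcal B$ by $[\chi_h^\top~v^\top]^\top=\mathcal Av_0+\mathcal Bw$. The LMI is
\begin{equation}\label{LMI}
\begin{bmatrix}\operatorname{diag}\{Y,0\}-\mathcal S\otimes Z&\ast\\
\mathcal A\operatorname{diag}\{Y,L\}&\mathcal N\end{bmatrix}\succ0,
\end{equation}
where
\begin{align*}
\mathcal S&=\begin{bmatrix}\sigma_1-1&1\\1&\sigma_2-1\end{bmatrix},\\
\mathcal N&=\operatorname{diag}\{Y,M\otimes Q\}-\mathcal B(M\otimes I)\mathcal B^\top .
\end{align*}
The unknowns are $n\times n$ matrices $Y,Z\succ0$, a matrix $L\in\mathbb R^{m\times n}$, and an $h\times h$ matrix $M\succ0$.

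\begin{Theorem}[\emph{Data-driven co-design}]\label{th:LMI}
Let Assumptions~\ref{as1} and \ref{as2} hold.
\begin{enumerate}
\item If \eqref{LMI} holds, then $K=LY^{-1}$ and $\Omega=Y^{-1}ZY^{-1}$ satisfy \eqref{gain} with one $\gamma$, for all consistent plants and all $\lambda$.
\item If the LMIs of \cite[Theorem 2]{Wang} yield $(K,\Omega)$ for a range of periods containing $h$, then \eqref{LMI} has a solution with the same $(K,\Omega)$ and with $M$ a multiple of $I$.
\item Let $m=1$, and let the true plant be stabilizable at period $h$ and satisfy
\begin{equation}\label{single}
(\sigma_1+\sigma_2-\sigma_1\sigma_2)\,\mathcal M(A)^{2h}<1 .
\end{equation}
Then there is $\nu_0>0$ such that \eqref{LMI} is feasible for all data from this plant with $\nu\le\nu_0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Put $P=Y^{-1}$ and $u=K\hat x$. Apply a Schur complement to the term $\mathcal B(M\otimes I)\mathcal B^\top$, then one to $\operatorname{diag}\{Y,M\otimes Q\}$, and then a congruence with $\operatorname{diag}\{P,P,I\}$. This shows that \eqref{LMI} holds if and only if
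\begin{multline}\label{Phi}
\Phi:=\|\chi_h\|_P^2-\|\chi_0\|_P^2+\rho(\chi_0,\hat x)\\
+\|v\|^2_{M^{-1}\otimes Q^{-1}}-\|w\|^2_{M^{-1}\otimes I}
\end{multline}
is negative definite in $(\chi_0,\hat x,w)$.

1) By Lemma~\ref{lem:data}, a consistent plant corresponds to $w_i=\Delta Q^{-1/2}v_i$ with the same contraction $\Delta$ for all $i$. The second line of \eqref{Phi} is then nonnegative, so
\begin{equation}\label{cert}
\|A_hx+B_hK\hat x\|_P^2-\|x\|_P^2+\rho(x,\hat x)
\end{equation}
is negative definite, uniformly on $\Sigma_{AB}$. Hence, for some $\mu>0$, the increment of $\|x_j\|_P^2+\eta_j$ is at most $-\mu(\|x_j\|^2+\|\hat x_j\|^2)+C\|d_j\|^2$. Summation gives \eqref{gain}.

2) We use the symbols of \cite[Theorems 1 and 2]{Wang}, writing $P_z$ for the Lyapunov matrix there. Those LMIs are affine in $h$, so they hold at our $h$. Let $\xi_i$ be their stacked vector at step $i$ of the period, formed from $G^{-1}\chi_0,\dots,G^{-1}\chi_h$ and $G^{-1}\hat x$. Put $P'=G^{-\top}P_zG^{-1}$ and
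\begin{multline*}
\Gamma_i=\Xi_0+\bar{\mathcal O}+i(\Xi_1+N_1\mathcal R_1^{-1}N_1^\top)\\
+(h-i)(\Xi_2+N_2\mathcal R_2^{-1}N_2^\top).
\end{multline*}
The bound on the increment of the looped-functional in the proof of \cite[Theorem 1]{Wang} does not use the dynamics.\footnote{Two misprints there do not affect the LMIs. The functional $V_{l3}$ should read $-(t-\tau_j^k)\sum_{i=t}^{\tau_{j+1}^k-1}y^\top(i)R_2y(i)$. The mean in the summation inequality should carry the factor $2$ that appears in $\Pi_9$ and $\Pi_{10}$.} Summed over the period, it gives
\begin{equation}\label{tele}
\|\chi_h\|_{P'}^2-\|\chi_0\|_{P'}^2+h\rho(\chi_0,\hat x)\le\sum_{i<h}\xi_i^\top\Gamma_i\xi_i .
\end{equation}

Let $y_i=\mathcal D^\top\xi_i$. The quadratic form of $\Theta$ at $(p,y)$ equals $\|y\|_R^2-\|p-F_c^\top y\|_Q^2$. Take Schur complements in the two LMIs of \cite{Wang} and combine them with weights $i/h$ and $1-i/h$. For all $p$, this gives
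\begin{multline*}
\xi_i^\top\Gamma_i\xi_i+2p^\top v_i-2y_i^\top\chi_{i+1}\\
+\varepsilon\big(\|y_i\|_R^2-\|p-F_c^\top y_i\|_Q^2\big)\le0,
\end{multline*}
with strict inequality if $\xi_i\ne0$. Choose $p=F_c^\top y_i+\varepsilon^{-1}Q^{-1}v_i$, insert \eqref{chi}, and use
\[
\varepsilon\|y_i\|_R^2-2y_i^\top R^{1/2}w_i\ge-\varepsilon^{-1}\|w_i\|^2 .
\]
The result is
\[
\xi_i^\top\Gamma_i\xi_i+\varepsilon^{-1}\big(\|v_i\|_{Q^{-1}}^2-\|w_i\|^2\big)\le0,
\]
with equality only if $\xi_i=0$ and $w_i=0$. Sum over $i$, apply \eqref{tele}, and divide by $h$. Thus $\Phi$ is negative definite for $P=P'/h$ and $M=h\varepsilon I$.

3) Put $\sigma=\sigma_1+\sigma_2-\sigma_1\sigma_2$. We use the classical single-input result \cite[Lemma 5.4]{Schenato}; see also \cite{FuXie}. If $\sigma\mathcal M(A_h)^2<1$, there is $P\succ0$ with
\[
A_h^\top PA_h-(1-\sigma)\Omega_0\prec P,
\]
where $K_0=-(B_h^\top PB_h)^\dagger B_h^\top PA_h$ and $\Omega_0=K_0^\top B_h^\top PB_hK_0$. Stable uncontrollable modes are included by giving them a large weight in $P$.

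Take $K=(1-\sigma_2)K_0$ and $\Omega=(1-\sigma_2)(\Omega_0+\delta I)$. With $z=(1-\sigma_2)\hat x$, the form \eqref{cert} equals
\[
x^\top\big(A_h^\top PA_h-(1-\sigma)\Omega_0-P+\delta\sigma I\big)x-\delta\|z-x\|^2,
\]
which is negative definite for small $\delta>0$.

Now set $M^{-1}=\tau I$ with $\tau=\nu_0/\|Q^{-1}\|$, and put $\tilde w=\sqrt\tau\,w$. If $\nu\le\nu_0$, then $\|F_c-F\|\le\nu_0$, $\|\tau Q^{-1}\|=\nu_0$, and $\|R/\tau\|\le\nu_0$. As $\nu_0\to0$, the form $\Phi$ therefore tends to \eqref{cert} minus $\|\tilde w\|^2$, uniformly over such data. It is thus negative definite for small $\nu_0$.
\end{proof}

\begin{Remark}[\emph{Optimality}]
For $m=1$ and $\sigma_2=0$, both \eqref{mahler} and \eqref{single} read $\sigma_1<\mathcal M(A)^{-2h}$. Below this value, \eqref{LMI} succeeds for a plant that is stabilizable at period $h$, once the data are accurate enough. At or above it, no triggering matrix and no causal controller keep the gain bounded as $\lambda\to0$, even with an exact model. The same constant is known for logarithmic quantizers \cite{Elia,FuXie}. Here it arises although every packet is exact.
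\end{Remark}

\begin{Remark}[\emph{Excluded thresholds}]
The proofs of parts 1) and 2) do not use $\sigma_1,\sigma_2<1$. Setting $x=0$ in \eqref{cert} shows that the LMIs of \cite{Wang} are infeasible for $\sigma_2\ge1$. Setting $\hat x=0$ shows that for $\sigma_1\ge1$ they require every consistent plant to be open-loop stable.
\end{Remark}

\section{Examples}\label{sec:ex}
We have shown that the LMIs of \cite{Wang} imply \eqref{LMI}, which implies B.iii) for the resulting $\Omega$, which implies A.iii). Two scalar examples show that none of these implications can be reversed. In both, $B_w=1$ and the noise bound is $WW^\top\le\delta^2$.

\begin{Example}[\emph{Static gains}]
Let $a=-1.1$, $h=2$, $\sigma_1=0.04$, and $\sigma_2=0$. Take the impulse response data $X=[0~1~a~\cdots~a^{T-2}]$, $U=[1~0~\cdots~0]$, and $X_+=aX+U$. Then $F_c=[a~1]$, $R=\delta^2$, and $Q=\operatorname{diag}\{q_T,1\}$, where $q_T\to\infty$ as $T\to\infty$.

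\emph{The LMIs of \cite{Wang} are infeasible for all $T$ if $\delta\ge1/21$.} Otherwise, $\Phi$ would be negative definite with $M$ a multiple of $I$. Take $\chi_0=\hat x=1$ and $\delta w_1=-\delta w_0=u/21$. Then $|w_i|\le|u|$ and $\chi_2=a^2$, so $\Phi>0$, a contradiction.

\emph{LMI \eqref{LMI} is feasible for $\delta=1/2$ and large $T$.} Take $P=1$, $K=12.1$, and $\Omega=9$, and write $x=\chi_0$ and $e=x-\hat x$. If $w_0=w_1$ and $|w_0|\le|u|$, then $\chi_2=1.21(x-b\hat x)$ for some $b\in[\frac12,\frac32]$. By the Cauchy--Schwarz inequality,
\[
\chi_2^2\le1.21^2(0.5|x|+1.5|e|)^2\le0.59x^2+8.8e^2 .
\]
So the first line of \eqref{Phi} is at most $-0.05x^2-0.2e^2$. By the S-lemma, adding $\tau(u^2-w_0^2)$ with some $\tau>0$ makes it negative definite on the subspace $w_0=w_1$. Define $M$ by $w^\top M^{-1}w=\tau w_0^2+\tau'(w_1-w_0)^2$. The second line of \eqref{Phi} is then
\[
\tau(u^2-w_0^2)-\tau'(w_1-w_0)^2+O(1/q_T).
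\]
Choosing first $\tau'$ and then $T$ large makes $\Phi$ negative definite. The tolerated noise amplitude is thus more than ten times larger.
\end{Example}

\begin{Example}[\emph{Beyond static gains}]
Let $h=1$, $X=[1~0]$, $U=X_+=[0~4]$, and $\delta=2$. Then
\[
\Sigma_{AB}=\{[A~B]\mid A^2+16(B-1)^2\le4\}.
\]
This set contains $[2~1]$ and $[-2~1]$, and no $K$ satisfies both $|2+K|<1$ and $|-2+K|<1$. Hence \eqref{LMI} and the LMIs of \cite{Wang} are infeasible for all thresholds.

Since $B\ge1/2$ on $\Sigma_{AB}$, Theorem~\ref{th:data}A provides a stabilizing controller for all $\sigma_1,\sigma_2\in[0,1)$. Moreover, $H=\Omega$ and $\kappa=\max\{A^2-1,0\}$, whose maximum over $\Sigma_{AB}$ is $3$. By Theorem~\ref{th:data}B and Corollary~\ref{cor}, the gain can be kept bounded as $\lambda\to0$ if and only if
\[
4\sigma_1+3\sigma_2<1 .
\]
\end{Example}

\section{Concluding Remarks}\label{sec:end}
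For full-rank data and thresholds below one, we determined when a causal controller can stabilize all consistent plants under the dynamic ETS. With early transmissions allowed, we also determined when the gain can be bounded independently of the leakage rate. For static gains, we gave an LMI that strictly extends the looped-functional design. Two problems remain open: an exact condition for static gains at a fixed noise level, and an efficient way to optimize the triggering matrix in the recovery condition.

\end{document}
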